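\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\id}{id}

\begin{document}
\title{A Dichotomy for Closed Piecewise Linear Homogeneous VCSPs with a Linear Objective and Variable Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodirsky, Mamino and Viola showed that the submodular piecewise linear homogeneous (PLH) cost functions over the rationals form a maximally tractable valued constraint language, and proposed to classify all PLH languages. We classify the lower semicontinuous PLH languages that contain the cost function $x\mapsto x$ and all closed bounded intervals. Such a language is NP-hard if the optimal solutions of some weighted instance project onto a 1-in-3 relation. Otherwise one linear programming algorithm solves each of its finite sublanguages in polynomial time. We also obtain dichotomies for lower semicontinuous PLH languages that are bounded below and contain $\max(x,0)$ and $\max(-x,0)$, and for arbitrary PLH languages that contain $x\mapsto x$ and all finite unary relations. The theorem on submodular functions is a special case. Finally, unless $\mathrm P=\mathrm{NP}$, it is undecidable whether a finite PLH language is tractable.
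\end{abstract}

\section{Introduction}

A \emph{valued constraint satisfaction problem} (VCSP) asks whether a sum of cost functions, each applied to a few variables, can be made at most a given threshold. The cost functions are taken from a fixed \emph{language}, and the value $+\infty$ encodes hard constraints. Over a finite domain, every finite language gives a problem that is in P or NP-complete \cite{Bul,KKR,KO,Zhuk}.

Bodirsky, Mamino and Viola \cite{BMV18} studied the \emph{piecewise linear homogeneous} (PLH) cost functions, which are the partial functions first-order definable in $\mathfrak L=(\Q;<,1,(c\cdot)_{c\in\Q})$. Their main theorem says that the submodular PLH functions are tractable, and that every larger PLH language is NP-hard. They named the classification of all PLH languages as a further goal. Tractability was later extended to PLH languages with fully symmetric fractional polymorphisms of all arities, including the convex ones \cite{BMV22}, and Viola and \v Zivn\'y gave a block-symmetric condition \cite{VZ}. Both are sufficient conditions only. A dichotomy is known for the languages invariant under all order automorphisms of $\Q$ \cite{BBS}, but these cannot contain a linear objective.

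The PLH algorithms of \cite{BMV18,BMV22,VZ} replace $\Q$ by a finite \emph{sample}. One might hope to classify a language by applying the finite-domain dichotomy to its finite restrictions. This does not work.

\begin{example}
Minimising a sum of variables subject to constraints $-1\le x\le1$ and $x\ge-y$ is a PLH problem, and it is a linear program. Its restriction to $\{-1,1\}$ is Vertex Cover.
\end{example}

Call a cost function \emph{closed} if it is lower semicontinuous. Write $\id(x)=x$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a relation $R$, let $\chi_R$ be $0$ on $R$ and $+\infty$ elsewhere. A language \emph{realises} the projections of the sets of optimal solutions of its weighted instances (Definition~\ref{def:real}). A \emph{1-in-3 relation} is one of the form $\{(b,a,a),(a,b,a),(a,a,b)\}$ with $a\ne b$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a PLH language that satisfies one of the following.
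\begin{itemize}
\item[(A)] All its functions are closed, and it contains $\id$ and $\chi_{[a,b]}$ for all rationals $a\le b$.
\item[(B)] All its functions are closed and bounded below, and it contains $x^+$ and $x^-$.
\item[(C)] It contains $\id$ and $\chi_D$ for all non-empty finite $D\subseteq\Q$.
\end{itemize}
Then $\vcsp(\Gamma')$ is in P for every finite $\Gamma'\subseteq\Gamma$, or it is NP-complete for some finite $\Gamma'\subseteq\Gamma$. Under (A) or (C), the second alternative holds if $\Gamma$ realises a 1-in-3 relation, and the first holds otherwise.
\end{theorem}

The algorithm is always a fixed level of the Sherali--Adams hierarchy, run on a sample. Cases (A) and (B) are the substance of the theorem, since there the language need not be able to confine a variable to the sample. Case (C), which contains the theorem of \cite{BMV18}, is an easy consequence of (A). Case (B) applies to finite languages. For example, it gives a dichotomy for minimising a sum of non-negative variables subject to any fixed finite set of closed PLH relations.

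The closest finite-domain result is the dichotomy of Thapper and \v Zivn\'y for languages with an injective unary cost function \cite{TZ}, and we rely on their work. Our main step moves a solution of the relaxation, at no extra cost, onto finite sets that the language can control. Under (A) these sets need not be realisable, but all their two-element subsets are, and we show that this suffices.

Sections~\ref{sec:vcsp} and~\ref{sec:cost} collect the tools. Section~\ref{sec:A} treats (A), and Section~\ref{sec:B} treats (B) and completes the proof. Section~\ref{sec:max} derives consequences for maximal tractability and shows that the border between the two alternatives is undecidable.

\section{Valued Constraint Satisfaction Problems}\label{sec:vcsp}

A \emph{language} $\Gamma$ over a set $D$ is a set of functions $f\colon D^r\to\Q\cup\{+\infty\}$. The set on which $f$ is finite is $\dom f$. An \emph{objective} over $\Gamma$ is an expression
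\[\phi=\sum_{i=1}^m w_if_i(s_i),\]
where $f_i\in\Gamma$, $s_i$ is a tuple of variables, and $w_i\in\Q_{\ge0}$. We put $0\cdot(+\infty)=+\infty$, so that $0\cdot f=\chi_{\dom f}$. Every variable is assumed to occur in a summand. An assignment is \emph{feasible} if its cost is finite, and $\Opt(\phi)$ is the set of feasible assignments of minimum cost.

For finite $\Gamma$, an instance of $\vcsp(\Gamma)$ is an objective with all weights $1$ and a threshold $u\in\Q\cup\{+\infty\}$. The question is whether some feasible assignment has cost at most $u$.

\begin{definition}\label{def:real}
$\Gamma$ \emph{realises} a non-empty relation $R$ if $R$ is the projection of $\Opt(\phi)$ onto some of the variables, for an objective $\phi$ over $\Gamma$. We call $\phi$ a \emph{gadget} for $R$.
\end{definition}

\begin{definition}
Let $\phi=\sum_if_i(s_i)$, and let $S_i$ be the set of variables in $s_i$. Let $\mathcal S$ consist of the $S_i$ and all non-empty sets of at most three variables. A \emph{pseudo-solution} $\lambda$ gives, for each $S\in\mathcal S$, a finitely supported distribution $\lambda_S$ on $D^S$ with rational probabilities, such that
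\begin{itemize}
\item $\lambda_{S'}$ is the marginal of $\lambda_S$ whenever $S'\subseteq S$ are in $\mathcal S$, and
\item the \emph{cost} $\sum_i\mathbb E_{\lambda_{S_i}}f_i(s_i)$ is finite.
\end{itemize}
We say that $\lambda$ \emph{can be rounded} if some assignment costs no more than $\lambda$.
\end{definition}

For finite $D$ and bounded arities, a cheapest pseudo-solution is found by a linear program of size polynomial in $|D|$ and $\phi$. This program is at least as strong as the Sherali--Adams relaxation $\mathrm{SA}(2,3)$ of \cite{TZ}.

An operation \emph{preserves} a relation if the relation is closed under applying it coordinatewise. A \emph{weak near-unanimity} (WNU) operation is an idempotent operation $t$ satisfying
\[t(y,x,\dots,x)=t(x,y,x,\dots,x)=\dots=t(x,\dots,x,y).\]
A \emph{majority} operation is a ternary WNU with $t(y,x,x)=x$.

\begin{theorem}[Thapper--\v Zivn\'y \cite{TZ}]\label{thm:TZ}
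Let $\Delta$ be a finite language over a finite set. Every pseudo-solution of every instance over $\Delta$ can be rounded in each of the following cases.
\begin{enumerate}
\item For every $k\ge3$, some $k$-ary WNU preserves all relations realised by $\Delta$.
\item $\Delta$ contains an injective finite-valued unary function, and $\vcsp(\Delta)$ is not NP-hard.
\end{enumerate}
\end{theorem}

In \cite{TZ}, the first case is phrased in terms of the support of the fractional polymorphisms. It is shown there that this support consists of the operations that preserve all sets $\dom f$ and all sets of optimal solutions. Applying this to $\Delta\cup\{\chi_{\dom f}\mid f\in\Delta\}$ gives the form above.

\section{Cost Functions over the Rationals}\label{sec:cost}

\subsection{Closed Functions}

A cost function is \emph{piecewise linear} (PL) if its domain is a finite union of pieces, each defined by strict and weak rational linear inequalities, on each of which it is affine. Every PLH function is PL. By taking closures of the pieces, we see that a PL function is closed exactly if it has the form
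\begin{equation}\label{eq:closed}
f=\min_j\,(\ell_j+\chi_{P_j})
\end{equation}
for finitely many affine functions $\ell_j$ and closed rational polyhedra $P_j$. Objectives built from closed functions are closed. If such an objective is feasible and bounded below, then it attains its minimum, and the relations it realises are finite unions of closed polyhedra.

The next two lemmas are exact penalty arguments.

\begin{lemma}\label{lem:closure}
Let $\Gamma$ consist of closed PL functions that are bounded below. Adding to $\Gamma$ the functions $\chi_R$, for all $R$ that it realises, does not change the set of realised relations.
\end{lemma}

\begin{proof}
Consider a feasible objective $\psi+\sum_j\chi_{R_j}(s_j)$ with $\psi$ over $\Gamma$. Let $\phi$ be the sum of gadgets for the $R_j$, placed on the $s_j$ and on fresh auxiliary variables. The optimal assignments are the projections of those that minimise $(\phi,\psi)$ lexicographically, among the assignments where both are finite.

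Let $Z$ be the set of finite values of $(\phi,\psi)$, plus $\Q_{\ge0}^2$. By \eqref{eq:closed} and boundedness below, $Z$ is a finite union of polyhedra with recession cone $\Q^2_{\ge0}$. For large $M$, the lexicographically least of their finitely many vertices is the only minimiser of $Mz_1+z_2$ on $Z$. Hence the lexicographic minimisers form the set $\Opt(M\phi+\psi)$.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $\Gamma$ be as in Lemma~\ref{lem:closure}. Let $\Delta$ be a finite set of functions $f+\chi_R$, where $f\in\Gamma$ or $f=0$, and $R\subseteq\dom f$ is finite and realised by $\Gamma$. Then $\vcsp(\Delta)$ reduces in polynomial time to $\vcsp(\Gamma')$ for some finite $\Gamma'\subseteq\Gamma$.
\end{lemma}

\begin{proof}
For each $R$ fix a gadget $\phi_R$, with minimum $\mu_R$, and fix an optimal extension of every tuple of $R$. Distances are taken in the maximum norm. There are positive constants $\gamma,\eta,L,C$ and a positive integer $q$ with the following properties, for all $f+\chi_R\in\Delta$.
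\begin{itemize}
\item $\phi_R(x,y)-\mu_R\ge\gamma\min(1,\operatorname{dist}(x,R))$, where $y$ denotes the auxiliary variables. On the pieces in \eqref{eq:closed} where $\mu_R$ is attained, this is Hoffman's error bound \cite{Hof}. On the other pieces, $\ell_j-\mu_R$ has a positive minimum.
\item $f(x)\ge f(t)-L\|x-t\|$ whenever $t\in R$ and $\|x-t\|<\eta$. Indeed, the pieces of $f$ that miss $t$ are at positive distance from it.
\item $\eta\le1$, and distinct numbers occurring in the relations $R$ differ by more than $2\eta$.
\item $f\ge-C$ everywhere, and the values of $f$ on $R$ are multiples of $1/q$ and at most $C$.
\end{itemize}

Take an instance $\sum_{i=1}^m(f_i+\chi_{R_i})(s_i)$ with threshold $u$. We may assume that $u\le Cm$ and $qu\in\mathbb Z$. Choose an integer $M=O(m)$ with $M\gamma\ge L$ and $M\gamma\eta\ge2Cm+1$. With fresh variables $y_i$, put
\[\psi=\sum_if_i(s_i)+M\sum_i\bigl(\phi_{R_i}(s_i,y_i)-\mu_{R_i}\bigr).\]
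For a yes-instance, the fixed extensions give an assignment with $\psi\le u$.

For a no-instance, $\psi\ge u+1/q$ everywhere. If some $s_i$ is at distance at least $\eta$ from $R_i$, then $\psi\ge Cm+1$. Otherwise the nearest tuples of the $R_i$ agree on shared variables. They then form a feasible assignment of the given instance, whose cost is at most $\psi$ and at least $u+1/q$.

It remains to remove the weights. Let $\theta$ be the unweighted sum of the summands of weight zero in $\psi$. For a constant $C'$, we have $\theta\ge-C'm$ everywhere, and $\theta\le C'm$ at the fixed extensions. Choose $M'=O(m)$ that exceeds $2qC'm$ and clears the denominators of the weights. The given instance is a yes-instance exactly if $M'\psi+\theta\le M'u+C'm$ is satisfiable. Move the additive constants to the threshold, and replace the polynomially bounded integer weights by repetition.
\end{proof}

\subsection{Sampling}\label{sec:sample}

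The structure $\mathfrak L$ has quantifier elimination \cite{BMV18}. So a finite PLH language comes with finite sets $K\subseteq\Q$ and $H\subseteq\Q\setminus\{0\}$, with $0\in K$ and $H=H^{-1}$, such that every objective is affine or identically $+\infty$ on each \emph{cell}. Here a cell is obtained by fixing the outcome ($<$, $=$ or $>$) of every comparison of a variable $x$ with a constant in $K$ or with a term $hy$, where $h\in H$.

The following lemma is a rational form of the sampling in \cite{BMV18,BMV22}, which builds on \cite{BMT}. We prove the version that we use.

\begin{lemma}\label{lem:sample}
Fix a finite PLH language. From an instance one can compute, in polynomial time, a finite set $D\subseteq\Q$ such that, if there is a feasible assignment of cost at most $u$, there is one with values in $D$.
\end{lemma}

\begin{proof}
Let there be $n$ variables. Within a cell, the assignments in question are described by a linear system of polynomial size. So if one exists, there is one, $x^*$, of polynomial bit size \cite[Chapter~10]{Sch}. We can therefore compute, from the size of the instance alone, a number $\delta>0$ of polynomial bit size with two properties. Every non-zero coordinate of $x^*$ has absolute value in $[\delta,1/\delta]$. Moreover, if two compared terms have different values of the same non-zero sign at $x^*$, then their absolute values differ by a factor of at least $\rho=1+\delta$.

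Define a polytope as follows. Require $x_v=0$ if $x_v^*=0$, and $\delta\le\operatorname{sign}(x^*_v)x_v\le1/\delta$ otherwise. Keep the equations of the cell of $x^*$. Replace an inequality $s<t$ of the cell by $\rho s\le t$ if both sides are positive at $x^*$, and by $s\le\rho t$ if both are negative. The other inequalities follow from the signs. This polytope contains $x^*$ and lies in its cell, so it has a vertex $z$ that costs no more than $x^*$.

Join two variables if they share a constraint that is tight at $z$. Every component contains a variable with a tight constraint comparing it to a constant, since otherwise the component could be scaled by any factor near $1$. Hence each coordinate of $z$ has the form $k\rho^eh_1\cdots h_j$ with
\[k\in K\cup\{\pm\delta,\pm1/\delta\},\qquad |e|\le n,\qquad j<n,\qquad h_1,\dots,h_j\in H.\]
Let $D$ be the set of these numbers. There are at most $(|K|+4)(2n+1)n^{|H|}$ of them, each of polynomial bit size.
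\end{proof}

\section{Tractability of Languages with Variable Bounds}\label{sec:A}

In this section we prove the following rounding theorem, which does not need homogeneity.

\begin{theorem}\label{thm:A}
Let $\Gamma$ be a language of closed PL functions that contains $\id$ and all $\chi_{[a,b]}$, and that realises no 1-in-3 relation. Then every pseudo-solution of every instance over $\Gamma$ can be rounded.
\end{theorem}

Fix such a $\Gamma$. A \emph{box} is a product of closed bounded intervals. Let $\Gamma^*$ consist of the restrictions of the functions of $\Gamma$ to boxes, together with $\chi_R$ for every $R$ that these restrictions realise. In this section, \emph{realisable} means realised by $\Gamma^*$. Realisable relations are closed and bounded, and by Lemma~\ref{lem:closure} none of them is a 1-in-3 relation.

Call a function \emph{expressible} if it arises from an objective over $\Gamma^*$ by minimising over some variables and adding a constant. Expressible functions are closed under non-negative combinations and under minimising over variables. If $g$ is expressible and not identically $+\infty$, then $\Opt(g)$ is realisable, and so is $\dom g=\Opt(0\cdot g)$. Projections and non-empty conjunctions of realisable relations are realisable.

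A non-empty set $U\subseteq\Q$ is \emph{two-sided} if $-\id+\chi_U$ is expressible. On variables confined to two-sided sets we may use linear costs of either sign. Two-sided sets are realisable, and their realisable subsets are two-sided.

\subsection{Moving a Pseudo-Solution}

Our first lemma holds for every language. It adapts the construction that links the basic LP relaxation to symmetric operations (cf.\ \cite{KTZ}).

\begin{lemma}\label{lem:cover}
Let $\lambda$ be a pseudo-solution of $\phi$. There are an objective $\Phi$ over the same functions, with variable set $W=\bigsqcup_vW_v$ indexed by the variables $v$ of $\phi$, and a group of permutations of $W$, such that:
\begin{enumerate}
\item the group leaves $\Phi$ invariant, and its orbits are the sets $W_v$;
\item $\Phi(g)$ equals the cost of $\lambda$ for some $g\in\Q^W$;
\item every feasible $g\in\Q^W$ gives a pseudo-solution of $\phi$ of cost $\Phi(g)$ in which each $v$ takes values only in $g(W_v)$.
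\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be a common denominator of the probabilities in $\lambda$. For $S\in\mathcal S$, let $M_S$ be the set of sequences of $N$ assignments of $S$ in which each $t$ occurs $N\lambda_S(t)$ times. The symmetric group on the $N$ positions acts transitively on $M_S$. For $S'\subseteq S$, restriction is an equivariant map $M_S\to M_{S'}$, so it takes the uniform distribution to the uniform distribution.

Put $W_v=\{v\}\times M_{\{v\}}$. For $g\in\Q^W$ and $A\in M_S$, let $g[A]$ be the assignment $v\mapsto g(v,A|_v)$ of $S$. Define
\[\Phi(g)=\sum_i\frac1{|M_{S_i}|}\sum_{A\in M_{S_i}}f_i\bigl(g[A](s_i)\bigr).\]
The action on positions gives (1), and the assignment $g(v,a)=a_1$ gives (2). For (3), take for each $S$ the distribution of $g[A]$ with $A$ uniform in $M_S$. These distributions have consistent marginals by the first paragraph.
\end{proof}

\begin{lemma}\label{lem:push}
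Let $\lambda$ be a pseudo-solution of an instance $\phi$ over $\Gamma^*$. There are two-sided sets $U_v$ and finite sets $F_v\subseteq U_v$ such that:
\begin{enumerate}
\item $\{a,b\}$ is realisable for all $a,b\in F_v$;
\item some pseudo-solution costs no more than $\lambda$ and gives each $v$ values only in $F_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:cover}. Let $R$ be the set of points of $\Opt(\Phi)$ that minimise $\sum_wg_w$. It is realisable. Let $E$ be the set of points of $R$ that minimise $\sum_wg_w^2$. Since $R$ is a finite union of rational polytopes, each of which has a unique and rational point nearest to the origin, $E$ is finite and non-empty. We do not claim that $E$ is realisable.

Both $R$ and $E$ are invariant under the group. So their projections onto a coordinate $w\in W_v$ depend only on $v$; call them $U_v$ and $F_v$. Any $g\in E$ has $g(W_v)\subseteq F_v$ and minimises $\Phi$, which gives (2).

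The sum of all coordinates is constant on $R$. So on $R$, the function $-g_w$ differs from $\sum_{w'\ne w}g_{w'}$ by a constant. Minimising $\chi_R+\sum_{w'\ne w}g_{w'}$ over all coordinates except $w$ shows that $U_v$ is two-sided.

For (1), fix $w_0\in W_v$ and choose $p,q\in E$ with $p_{w_0}=a$ and $q_{w_0}=b$. Let $B$ be the smallest box containing $p$ and $q$, and consider the affine function
\[\ell(g)=\sum_w\bigl((p_w+q_w)g_w-p_wq_w\bigr)=\sum_wg_w^2-\sum_w(g_w-p_w)(g_w-q_w).\]
For $g\in R\cap B$ we have
\[\ell(g)\ \ge\ \sum_wg_w^2\ \ge\ \ell(p)=\ell(q),\]
and the first inequality is strict unless $g_w\in\{p_w,q_w\}$ for all $w$. The set of minimisers of $\ell$ on $R\cap B$ is realisable, because all coordinates lie in two-sided sets. Its projection onto $w_0$ is $\{a,b\}$.
\end{proof}

\subsection{Two-Element Sets}

A two-sided set $P=\{a,b\}$ with $a<b$ is \emph{flippable} if $\{(a,b),(b,a)\}$ is realisable. Such pairs also play a special part in the conservative finite-domain classifications \cite{KZ,Tak}. We write $0$ and $1$ for $a$ and $b$. Exchanging $0$ and $1$ in a coordinate that ranges over $P$ keeps a relation realisable; we call this a \emph{flip}.

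\begin{lemma}\label{lem:flip}
Let $P$ be flippable.
\begin{enumerate}
\item No realisable subset of $P^2$ has exactly three elements.
\item No realisable subset of $P^3$ consists of three or four tuples of the same parity.
\item An expressible function $g$ with domain $P^2$ satisfies $g(0,0)+g(1,1)=g(0,1)+g(1,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) After flips, the relation is $\{00,01,10\}$. Impose it on each pair among three variables and maximise their sum. This realises a 1-in-3 relation.

(2) Three such tuples project onto three pairs, contrary to (1). Four such tuples can be flipped to $\{100,010,001,111\}$, and minimising the sum then realises a 1-in-3 relation.

(3) Otherwise, pick one of the two points on the larger side of the equation. Add to $g$ an affine function that makes it vanish at the other three points. The result is positive at the chosen point, so its minimisers contradict (1).
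\end{proof}

The next lemma limits how a third variable, of possibly infinite range, can couple two variables on $P$.

\begin{lemma}\label{lem:fibres}
Let $P$ be flippable, let $U$ be two-sided, and let $R\subseteq P\times P\times U$ be realisable. Suppose that all four fibres $Y_{ij}=\{y\mid(i,j,y)\in R\}$ are non-empty. Then one of $Y_{01},Y_{10}$ equals one of $Y_{00},Y_{11}$.
\end{lemma}

\begin{proof}
We first show that two fibres $A_0,A_1$ whose indices differ in one place are equal or disjoint. Otherwise we may assume that there are $e\in A_0\cap A_1$ and $d\in A_0\setminus A_1$. Let $J$ be the closed interval between $d$ and $e$. Since $|y-d|$ is affine on $J$, the function
\[g(i,k)=\min\{|y-d|:y\in A_i\cap A_k\cap J\}\]
on $P^2$ is expressible. It is finite because of $e$, and
\[g(0,0)=0<g(1,1)\le g(0,1)=g(1,0).\]
This contradicts Lemma~\ref{lem:flip}(3).

If the lemma fails, it follows that $Y_{00}\cup Y_{11}$ is disjoint from $Y_{01}\cup Y_{10}$. Suppose that $Y_{00}$ meets $Y_{11}$. Then the realisable relation
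\[\{(i,j,k)\in P^3\mid Y_{ij}\cap Y_{k0}\ne\emptyset\}\]
contains $000$, $110$ and $101$, and has only tuples of even parity. This contradicts Lemma~\ref{lem:flip}(2). After a flip, the same argument shows that $Y_{01}$ and $Y_{10}$ are disjoint.

The four fibres are therefore pairwise disjoint, so their minima are distinct. Bound $y$ above by the third smallest minimum, and project onto the first two coordinates. The result contradicts Lemma~\ref{lem:flip}(1).
\end{proof}

\subsection{Passing to a Finite Domain}

Let $\lambda$ be a pseudo-solution of an instance $\phi$ over $\Gamma$. By restricting the summands to boxes that contain the support of $\lambda$, we may assume that $\phi$ is over $\Gamma^*$. Take $U_v$ and $F_v$ from Lemma~\ref{lem:push}.

We define a finite language $\Delta$ over $D=\{(v,c)\mid c\in F_v\}$, and call $v$ the \emph{tag} of $(v,c)$. For each summand $f(v_1,\dots,v_r)$ of $\phi$, the language contains the \emph{tagged} function that sends $((v_1,c_1),\dots,(v_r,c_r))$ to $f(c_1,\dots,c_r)$ and all tuples with other tags to $+\infty$. It also contains $\chi_A$ for every non-empty $A\subseteq D$.

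Let $\mathcal C$ be the clone of operations that preserve all relations realised by $\Delta$. Its operations preserve every subset of $D$.

\begin{lemma}\label{lem:pairs}
On every two-element set $P\subseteq D$, some operation of $\mathcal C$ restricts to a semilattice operation or to the majority operation.
\end{lemma}

\begin{proof}
Suppose not, and write $P=\{0,1\}$. By Post's classification of Boolean clones \cite{Post}, every operation of $\mathcal C$ acts on $P$ as a sum modulo $2$ of an odd number of its arguments.

\emph{Two gadgets over $\Delta$.} We use the indicator construction \cite{JCG}. For each $k$-ary operation $t\notin\mathcal C$, choose an objective over $\Delta$ and $k$ optimal assignments whose image under $t$ is not optimal. Rename each variable by the $k$-tuple of its values. Add up these objectives, together with $\chi_D$ on every element of $D^k$. An assignment of the sum is a $k$-ary operation, and it is optimal exactly if it belongs to $\mathcal C$.

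For $k=2$, project onto the variables $01$ and $10$. This gives a gadget $\psi_2$ for $\{01,10\}$. For $k=3$, project onto the variables $x_1=100$, $x_2=010$ and $x_3=001$. This gives a gadget $\psi_3$ for a relation $T$ with
\[\{100,010,001\}\subseteq T\subseteq\{100,010,001,111\}.\]

A variable that occurs in no tagged summand varies independently of all others. The variables onto which we projected do not, so each occurs in a tagged summand. In particular, the two elements of $P$ have the same tag. Delete the variables that occur in no tagged summand. Every remaining variable $y$ has a forced tag $v(y)$. Forgetting the tags, we regard $P$ as a subset of some $F_v$, so that $P$ is two-sided, and we write each gadget as
\[\psi=\psi'+\sum_y\chi_{A_y}(y),\qquad A_y\subseteq F_{v(y)},\]
where $\psi'$ is an objective over $\Gamma^*$.

\emph{Transfer to $\Gamma^*$.} For $p,q\in\Opt(\psi)$ put
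\[\psi^{pq}=\psi'+\sum_y\chi_{\{p_y,q_y\}}(y).\]
By Lemma~\ref{lem:push}(1), this is an objective over $\Gamma^*$. Moreover, $\{p,q\}\subseteq\Opt(\psi^{pq})\subseteq\Opt(\psi)$. Applying this to $\psi_2$ shows that $P$ is flippable.

Now let $\psi=\psi_3$, and let $p,q,r$ be optimal assignments that extend $100$, $010$ and $001$. Let $g(x_1,x_2)$ be obtained from $\psi^{pq}$ by minimising over the other variables. Then $g(1,0)=g(0,1)=\min\psi$. Both $g(0,0)$ and $g(1,1)$ are larger, because $000,110\notin T$. By parts (3) and (1) of Lemma~\ref{lem:flip}, both are infinite. So $\dom\psi^{pq}$ projects onto $\{01,10\}$ on the variables $(x_1,x_2)$.

On the other hand, the realisable relation
\[\dom\Bigl(\psi'+\chi_P(x_1)+\chi_P(x_2)+\sum_y\chi_{U_{v(y)}}(y)\Bigr)\]
contains $p$, $q$ and $r$. By Lemma~\ref{lem:flip}(1), its projection onto $(x_1,x_2)$ is all of $P^2$. Impose the constraints $y\in\{p_y,q_y\}$, for $y\ne x_1,x_2$, one at a time. This process ends with $\dom\psi^{pq}$. Every intermediate relation is realisable and contains $p$ and $q$, so its projection is $P^2$ or $\{01,10\}$.

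Let $y$ be the variable at which the projection changes. Project the relation just before this step onto $(x_1,x_2,y)$. All four fibres are non-empty. We have $p_y\in Y_{10}$ and $q_y\in Y_{01}$, and neither value lies in $Y_{00}\cup Y_{11}$. This contradicts Lemma~\ref{lem:fibres}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We check that $\mathcal C$ has a WNU of each arity $k\ge3$. Call a non-empty set of $k$-ary operations of $\mathcal C$ \emph{stable} if it is closed under permuting arguments and under pointwise application of operations of $\mathcal C$. The set of all $k$-ary operations of $\mathcal C$ is stable.

Let $X$ be stable, and let $a\ne b$ be in $D$. Let $e_j$ be the $k$-tuple with $b$ in position $j$ and $a$ elsewhere. The relation
\[V=\{(t(e_1),\dots,t(e_k))\mid t\in X\}\subseteq\{a,b\}^k\]
is invariant under permutations of coordinates and is preserved by $\mathcal C$. We claim that it contains a constant tuple. If Lemma~\ref{lem:pairs} gives a semilattice operation on $\{a,b\}$, combine all permutations of one tuple. If it gives the majority operation, then $V$ is determined by its binary projections \cite{BP}. As $k\ge3$, some value $c$ occurs twice in a tuple of $V$. By symmetry, $(c,c)$ lies in every binary projection, so $(c,\dots,c)\in V$.

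Hence $\{t\in X\mid t(e_1)=\dots=t(e_k)\}$ is again stable. After repeating this step for all ordered pairs $(a,b)$, only WNUs remain.

The pseudo-solution from Lemma~\ref{lem:push}(2) is a pseudo-solution of the tagged copy of $\phi$ over $\Delta$. By Theorem~\ref{thm:TZ}(1), it can be rounded. Forgetting the tags gives an assignment of $\phi$ that costs no more than $\lambda$.
\end{proof}

\section{Tractability of Languages Bounded Below}\label{sec:B}

Under (B) no intervals are available, and we use homogeneity instead.

\begin{theorem}\label{thm:B}
Let $\Gamma$ be a PLH language that satisfies (B) and has no finite sublanguage with an NP-hard VCSP. Then every pseudo-solution of every instance over $\Gamma$ can be rounded.
\end{theorem}

\begin{proof}
Let $\lambda$ be a pseudo-solution of $\phi$, and take $\Phi$ from Lemma~\ref{lem:cover}. Let $R$ be the set of points of $\Opt(\Phi)$ that minimise $\sum_w|g_w|$. Since $|x|=x^++x^-$, Lemma~\ref{lem:closure} shows that $\Gamma$ realises $R$.

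We claim that $R$ is finite. Take $H$ and $K$ as in Section~\ref{sec:sample} for the functions in $\phi$. For $g\in R$, join $w$ and $w'$ if $g_w=hg_{w'}$ for some $h\in H$. Suppose that a component has no coordinate with value in $K$. Its coordinates are non-zero, and scaling them by a factor near $1$ stays in the cell of $g$. Along this segment $\Phi$ is affine and has an interior minimum, so it is constant. Scaling down then decreases $\sum_w|g_w|$ within $\Opt(\Phi)$, a contradiction. So each coordinate of $g$ is an element of $K$ times fewer than $|W|$ elements of $H$, which proves the claim.

By symmetry, the projection $F_v$ of $R$ onto a coordinate in $W_v$ depends only on $v$. Any $g\in R$ gives a pseudo-solution $\lambda'$ that costs no more than $\lambda$ and in which each $v$ takes values in $F_v$.

Put $D=\bigcup_vF_v$. Choose a positive integer $c$ such that $\nu(x)=x^++cx^-$ is injective on $D$. Let $\Delta$ be the language over $D$ that consists of $\nu$ and, for each summand $f(v_1,\dots,v_r)$ of $\phi$, the restriction of $f$ to $\dom f\cap(F_{v_1}\times\dots\times F_{v_r})$. By Lemma~\ref{lem:closure}, $\Gamma$ realises these finite relations.

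In an instance over $\Delta$, a variable that occurs only in $\nu$ can be optimised separately. Every other variable is confined to some $F_v$, and on it $\nu$ is a sum of copies of $x^++\chi_{F_v}$ and $x^-+\chi_{F_v}$. By Lemma~\ref{lem:sim}, $\vcsp(\Delta)$ reduces to the VCSP of a finite sublanguage of $\Gamma$, so it is not NP-hard. Theorem~\ref{thm:TZ}(2) now rounds $\lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:sample} gives membership in NP. The algorithm computes the sample $D$ of that lemma, and accepts if some pseudo-solution with values in $D$ has cost at most $u$. For a fixed finite sublanguage it runs in polynomial time, and it accepts all yes-instances. It rejects all no-instances provided that these pseudo-solutions can be rounded. Under (B), the result now follows from Theorem~\ref{thm:B}.

Assume (A) or (C), and suppose that $\Gamma$ realises a 1-in-3 relation $R$. Choose three optimal assignments of the gadget that extend the tuples of $R$. Confine all variables to a set containing their values: an interval under (A), and a finite set under (C). The restricted summands are closed and bounded below, they realise $R$, and each is a sum of functions of $\Gamma$. Lemma~\ref{lem:sim}, with $\Delta=\{\chi_R\}$, therefore reduces the NP-complete problem positive 1-in-3-SAT to the VCSP of a finite sublanguage of $\Gamma$.

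Suppose that $\Gamma$ realises no 1-in-3 relation. Under (A), apply Theorem~\ref{thm:A}. Under (C), let $\Gamma^\circ$ consist of $\id$, all $\chi_{[a,b]}$, and the restrictions of the functions of $\Gamma$ to powers of finite sets. This language satisfies (A). It realises no 1-in-3 relation, since confining a gadget to a finite set as above would turn it into a gadget over $\Gamma$. Apply Theorem~\ref{thm:A} to $\Gamma^\circ$ and to the instance with its summands restricted to $D$.
\end{proof}

\section{Maximal Tractability}\label{sec:max}

As in \cite{BMV18}, a language is \emph{maximally tractable} within a class if all its finite sublanguages have a VCSP in P, while every proper extension in the class has an NP-hard finite sublanguage.

\begin{corollary}
A PLH language that satisfies (A) and realises no 1-in-3 relation extends to one that is maximal with these properties. The maximal ones are maximally tractable within the closed PLH languages. If $\mathrm P\ne\mathrm{NP}$, no other language satisfying (A) is. The same statements hold for (C) within all PLH languages.
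\end{corollary}

\begin{proof}
A gadget uses finitely many functions, so Zorn's lemma applies. The rest is Theorem~\ref{thm:main}.
\end{proof}

A 1-in-3 relation is preserved neither by a commutative idempotent binary operation nor by a majority operation. So under (A) or (C), tractability follows if such an operation preserves all sets $\Opt(\phi)$.

\begin{example}
The submodular PLH functions satisfy (C), and $\min$ preserves their sets of minimisers. This gives the tractability theorem of \cite{BMV18}.

For maximality, suppose that $f(p)+f(q)<f(\min(p,q))+f(\max(p,q))$. Tie the coordinates with $p_i>q_i$ to one $\{0,1\}$-valued variable by increasing bijections $\{0,1\}\to\{p_i,q_i\}$. Tie those with $p_i<q_i$ to a second one in the same way, and fix the rest. All these constraints are submodular. Together with $f$ and suitable linear costs they realise $\{01,10\}$. With $\le$ we obtain $\{00,01,10\}$, and then a 1-in-3 relation as in Lemma~\ref{lem:flip}(1).
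\end{example}

\begin{example}
The closed convex PLH functions satisfy (A) but not (C), and the midpoint operation applies. The PLH functions that are non-decreasing on a min-closed domain satisfy (C), and $\min$ applies. After the reflection $x\mapsto-x$, the latter class contains the max-closed relations of \cite{BMV18}.
\end{example}

\begin{example}
Take all unary PLH functions, all constraints $y=cx$, and all functions $f(|x_1|,\dots,|x_r|)$ with $f$ submodular and PLH. This language satisfies (C). It is not covered by \cite{BMV22}, since no symmetric binary operation preserves both $\{-1,1\}$ and $y=-x$.

Given three assignments, rearrange the three values of each variable as follows. If their absolute values are not all equal, sort them stably by absolute value. Otherwise, move the value that differs from the other two, if there is one, to the end. This commutes with $x\mapsto cx$ and keeps the total unary cost. By submodularity, it does not increase the other costs. So the middle component, which is a majority operation, preserves optimality, and the language is tractable.
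\end{example}

The criterion of Theorem~\ref{thm:main} ranges over all gadgets. It has no decidable equivalent.

\begin{theorem}
Given a finite set $\Gamma_0$ of closed binary PLH relations, it is undecidable whether $\Gamma_0$, together with $\id$ and all $\chi_{[a,b]}$, realises a 1-in-3 relation. If $\mathrm P\ne\mathrm{NP}$, it is also undecidable whether $\vcsp(\Gamma_0\cup\{\id\})$ is in P.
\end{theorem}

\begin{proof}
It is undecidable whether a deterministic two-counter machine, started with empty counters, reaches its halting state with empty counters \cite{Min}. Name the states by rationals in $(-1,1)$. Encode the configuration with state $q$ and counters $i,j$ by the set $\{-2^i,q,2^j\}$. Let $T_0\ne T_1$ encode the initial and the final configuration.

For a transition from $q$ to $q'$, define a partial map $\pi$ with $\pi(q)=q'$. Of the half-lines $(-\infty,-1]$ and $[1,\infty)$, it fixes pointwise the one that belongs to the unaffected counter. On the other it is
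\begin{itemize}
\item $x\mapsto2x$, for an increment;
\item $x\mapsto x/2$ on $|x|\ge2$, for a decrement;
\item the identity on $|x|=1$, for a successful zero test.
\end{itemize}
It is undefined elsewhere. Each $\pi$ is strictly increasing and has a closed PLH graph.

Consider the equivalence relation on three-element sets generated by $T\sim\pi(T)$, for $\pi$ defined on all of $T$. Sets equivalent to configurations are configurations. Each configuration has at most one successor and $T_1$ has none. Hence $T_0\sim T_1$ exactly if the machine runs from $T_0$ to $T_1$.

Let $h_0\colon T_0\to\{0,1\}$ be $1$ just at the least element, and let $h_1\colon T_1\to\{0,1\}$ be $1$ just at the greatest. Let $\Gamma_0$ consist of the graphs of the maps $\pi$, of $h_0$ and $h_1$, and of the transposition of $\{0,1\}$.

If $T_0\sim T_1$, composing along the run defines the increasing bijection $\beta\colon T_0\to T_1$. The pairs $(h_0(x),h_1(\beta(x)))$ form the relation $\{00,01,10\}$. Impose it on each pair among three variables, and minimise the sum of their transposed copies. This realises a 1-in-3 relation over $\Gamma_0\cup\{\id\}$, with all weights $1$. One copy of this gadget per clause, with the sum of the minima as threshold, shows that $\vcsp(\Gamma_0\cup\{\id\})$ is NP-hard.

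If $T_0\not\sim T_1$, mark one entry of each triple in $\Q^3$. If exactly two entries are equal, mark the other one. If the entries form a set equivalent to $T_0$, mark the least, and if they form a set equivalent to $T_1$, mark the greatest. Otherwise mark the third. Let $\sigma$ move the marked entry to the end, keeping the order of the other two.

Each map in $\Gamma_0$, applied to a triple from its domain, either keeps the marked position or produces a constant triple. So it commutes with $\sigma$. As $\sigma$ only rearranges values, it also respects intervals and total unary costs. Its first component, a majority operation, therefore preserves all sets $\Opt(\phi)$. No 1-in-3 relation is realised, and $\vcsp(\Gamma_0\cup\{\id\})$ is in P by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Outlook}

For closed PLH languages with a linear objective and variable bounds, a 1-in-3 gadget is the only obstacle to tractability. Submodularity and convexity are two ways of avoiding it, and a single algorithm handles all of them.

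We have not classified all PLH languages. Without the unary costs in (A)--(C), linear equations over finite fields are tractable cases that the relaxation does not solve \cite{TZ}. The recent universal algorithm for finite templates with all unary relations \cite{Univ} may be useful there. We also leave open whether (B) gives a dichotomy without boundedness below, where the objective $\Phi$ of Lemma~\ref{lem:cover} need not have a minimum, and whether (A) gives one without closedness.

\end{document}
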